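# Well-Posedness and Propagation of Chaos for Particle Semi-Implicit Variational Inference: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Particle variational inference (PVI) fits a semi-implicit distribution by simulating a Euclidean–Wasserstein gradient flow. Its main guarantee, due to Lim and Johansen, is that a regularized form of the flow is well posed and is the limit of its particle approximations. The original proof uses eight Lipschitz propositions, a fixed point among curves of measures, and a theorem on Wasserstein convergence of empirical measures. We replace these with one drift estimate, one ordinary differential equation in a Hilbert space, and the variance of a sample mean. The shorter argument also gives a mean-square error of order $1/M$ for $M$ particles. A separate argument shows that the bounded-score hypothesis can be dropped whenever the flow has noise.

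## 1 Introduction

Variational inference approximates a posterior $p(x|y)\propto p(x,y)$ by minimizing a free energy over a family of distributions. In the semi-implicit variant (Yin and Zhou, 2018), the family consists of the mixtures
$$q_{\theta,r}(x)=\int k(x|\theta,z)\,r(\mathrm dz),$$
where $k$ is a kernel with parameter $\theta$ and $r$ is a mixing distribution. Lim and Johansen (2024), henceforth LJ, optimize $(\theta,r)$ along a gradient flow and represent $r$ by $M$ particles. For a regularized flow, called $\gamma$-PVI, they establish existence and uniqueness (their Proposition 8) and propagation of chaos (their Proposition 9).

Two observations shorten the proof. First, the mixture enters the drift only through $(q_{\theta,r},\nabla q_{\theta,r})$, which is the $r$-average of a bounded Lipschitz function. Such an average is Lipschitz, and its Monte Carlo estimate has variance $O(1/M)$. Second, the noise is additive. The flow and the particle system are therefore the same ordinary differential equation (ODE) in $L^2$, posed on two different probability spaces. This change of probability space is an idea of Tanaka (1984).

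The paper contributes: (1) a self-contained short proof that covers every case reached by LJ's argument and adds a rate (Propositions 1–3); (2) a resolution of the remaining cases of their statement, which arise because it assumes a first moment of the score while its proof uses a second. With noise, the statement holds without any score bound (Proposition 4). Without noise, a first moment is insufficient (Proposition 5).

Section 2 recalls the flow, Section 3 states the results, and Section 4 discusses their limits. Earlier work is reviewed in Appendix A. The short proof occupies Appendices B.1–B.3.

## 2 On the $\gamma$-PVI flow and its particle approximation

Write $w=(\theta,z)\in\mathbb R^{d_\theta}\times\mathbb R^{d_z}$ and $U=-\log p(\cdot,y)$. Let $\mathcal P$ be the set of probability measures on $\mathbb R^{d_z}$ with finite second moment. The kernel is reparameterized: $k(\cdot|w)$ is the density of $\phi_w=\phi_w(\epsilon)\in\mathbb R^{d_x}$, where $\epsilon\sim p_k$. We write $\mathbb E_\epsilon$ for expectation over $\epsilon$ alone, $|\cdot|$ for Euclidean and Frobenius norms, and $\mathsf W_1,\mathsf W_2$ for Wasserstein distances.

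Fix $\gamma>0$, weights $\lambda_\theta,\lambda_r\ge0$, a reference density $p_0$ and a regularizer $\mathsf R$. The free energy is
$$\mathcal E^\gamma_\lambda(\theta,r)=\mathcal E^\gamma(\theta,r)+\lambda_r\mathsf{KL}(r,p_0)+\lambda_\theta\mathsf R(\theta),\qquad \mathcal E^\gamma(\theta,r)=\int q_{\theta,r}\,[\log(q_{\theta,r}+\gamma)+U]\,\mathrm dx. \tag{1}$$
With $\sigma=\sqrt{2\lambda_r}$, the $\gamma$-PVI flow is
$$\mathrm d\theta_t=-\nabla_\theta\mathcal E^\gamma_\lambda(\theta_t,r_t)\,\mathrm dt,\qquad \mathrm dZ_t=b(\theta_t,r_t,Z_t)\,\mathrm dt+\sigma\,\mathrm dW_t,\qquad r_t=\mathrm{Law}(Z_t). \tag{2}$$
Here $b=-\nabla_z\delta_r\mathcal E^\gamma+\lambda_r\nabla\log p_0$, and the first variation is
$$\delta_r\mathcal E^\gamma[\theta,r](z)=\mathbb E_\epsilon\big[(h\circ q_{\theta,r}+U)(\phi_w)\big],\qquad h(u)=\log(u+\gamma)+\frac{u}{u+\gamma}. \tag{3}$$
For (3) to make sense one needs $\mathbb E_\epsilon|U(\phi_w)|<\infty$. LJ require this when deriving the drift (their Proposition 10), and we regard it as part of the definition of the flow. A solution is a continuous deterministic curve $\theta$ and a continuous adapted process $Z$ satisfying (2) in integral form.

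Let $(Z_{0,m},W_m)_{m\ge1}$ be independent copies of $(Z_0,W)$. The particle system starts from $\theta_0$ and $(Z_{0,m})_{m\le M}$, and solves
$$\mathrm d\theta^M_t=-\nabla_\theta\mathcal E^\gamma_\lambda(\theta^M_t,r^M_t)\,\mathrm dt,\qquad \mathrm dZ^M_{t,m}=b(\theta^M_t,r^M_t,Z^M_{t,m})\,\mathrm dt+\sigma\,\mathrm dW_{t,m}, \tag{4}$$
where $r^M_t=\frac1M\sum_m\delta_{Z^M_{t,m}}$. The KL term does not depend on $\theta$ and plays no part in $\nabla_\theta$.

Let $Z_{\cdot,m}$ be the solution of (2) driven by $(Z_{0,m},W_m)$. We measure the error by
$$\mathsf{Err}_M(T)=\mathbb E\sup_{t\le T}\Big[|\theta^M_t-\theta_t|^2+\frac1M\sum_{m=1}^M|Z^M_{t,m}-Z_{t,m}|^2\Big]. \tag{5}$$
LJ's Proposition 9 concerns the two quantities
$$\mathbb E\sup_{t\le T}|\theta^M_t-\theta_t|^2\qquad\text{and}\qquad \sup_{t\le T}\mathsf W_2^2\big(r_t^{\otimes M},\mathrm{Law}((Z^M_{t,m})_{m\le M})\big).$$
As the first display of their proof shows, the cost in $\mathsf W_2^2$ is $\frac1M\sum_m|z_m-z'_m|^2$. The factor $1/M$ is necessary (Appendix C.2). Both quantities are then at most $\mathsf{Err}_M(T)$, so it suffices to show that (5) tends to zero.

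## 3 Theoretical analysis

We work throughout under LJ's three assumptions.

**Assumption 1** (Target and regularizers). The evidence $p(y)=\int e^{-U}$ is finite, and $\nabla U$, $\nabla\log p_0$ and $\nabla\mathsf R$ are Lipschitz.

**Assumption 2** (Kernel). Both $k$ and $\nabla_{(x,w)}k$ are bounded, and $\nabla_xk$ is Lipschitz in $(x,w)$.

**Assumption 3** (Reparameterization). The law $p_k$ has finite second moment. For some $\ell=a_\phi|\epsilon|+b_\phi$, with $a_\phi\ge0$ and $b_\phi>0$, the Jacobian $J_w=\nabla_w\phi_w$ satisfies $|J_w|\le\ell$ and $|J_w-J_{w'}|\le\ell|w-w'|$.

Assumption 2 is used only through the fact that $\kappa=(k,\nabla_xk)$ is bounded and Lipschitz. Below, $C$ denotes a constant that may change from line to line and never depends on $M$.

### 3.1 The drift

Both components of the flow come from one vector field $G=(G^\theta,G^z)$:
$$G(w,r)=\mathbb E_\epsilon\big[J_w\,(v_{\theta,r}+\nabla U)(\phi_w)\big]+\big(\lambda_\theta\nabla\mathsf R(\theta),\,-\lambda_r\nabla\log p_0(z)\big),\qquad v_{\theta,r}=\nabla(h\circ q_{\theta,r}). \tag{6}$$
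Indeed, the chain rule, justified in Appendix D, gives
$$b(\theta,r,z)=-G^z(\theta,z,r),\qquad \nabla_\theta\mathcal E^\gamma_\lambda(\theta,r)=\int G^\theta(\theta,z,r)\,r(\mathrm dz). \tag{7}$$
Put $S(w)=\mathbb E_\epsilon[\ell\,|\nabla U(\phi_w)|]$.

**Proposition 1** (Regularity of the drift). *Under Assumptions 1–3, for all $w,w'$ and all $r,r'\in\mathcal P$,*
$$S(w)+|G(w,r)|\le C(1+|w|), \tag{8}$$
$$|G(w,r)-G(w',r)|\le C(1+S(w))\,|w-w'|, \tag{9}$$
$$|G(w,r)-G(w,r')|^2\le C\,\mathbb E_\epsilon\Big|\int\kappa(\phi_w|\theta,u)\,(r-r')(\mathrm du)\Big|^2\le C\,\mathsf W_1^2(r,r'). \tag{10}$$

This is proved in Appendix B.1.

### 3.2 Well-posedness and particle approximation

LJ's last hypothesis is that $\mathbb E_\epsilon|(\nabla\log(q_{\theta,r}+\gamma)+\nabla U)(\phi_w)|$ is bounded. Since $\nabla\log(q_{\theta,r}+\gamma)$ is uniformly bounded, this says
$$\sup_w\mathbb E_\epsilon|\nabla U(\phi_w)|<\infty. \tag{11}$$
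The proofs of their Propositions 12 and 13 apply Young's inequality and then use the stronger bound $\sup_w\mathbb E_\epsilon|\nabla U(\phi_w)|^2<\infty$. By Cauchy–Schwarz, that bound implies the following one, which is all the short proof needs.

**Assumption 4** (Bounded score). The function $S$ is bounded.

Assumption 4 is equivalent to (11) when $a_\phi=0$. This includes the Gaussian kernels for which LJ verify their assumptions. It is also equivalent to (11) when $\phi_w$ is Lipschitz in $\epsilon$ uniformly in $w$, because then $|\nabla U(\phi_w(\epsilon))|\le\mathbb E_\epsilon|\nabla U(\phi_w)|+C(1+|\epsilon|)$.

**Proposition 2** (Existence and uniqueness). *Let Assumptions 1–4 hold. For every $(\theta_0,r_0)\in\mathbb R^{d_\theta}\times\mathcal P$, the flow (2) has a strong solution on $[0,\infty)$, unique pathwise and in law. So does the particle system (4).*

**Proposition 3** (Propagation of chaos). *In the same setting, for each $T$ there is $C_T<\infty$ such that $\mathsf{Err}_M(T)\le C_T/M$ for all $M$.*

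Appendices B.2 and B.3 contain the proofs.

### 3.3 The role of the score bound

It remains to treat models that satisfy (11) but not Assumption 4. The answer depends on the noise. LJ take $\lambda_r>0$ both to make the free energy coercive and in their experiments, and in that case no score bound is needed.

**Proposition 4** (Unbounded scores). *Let Assumptions 1–3 hold and let $\lambda_r>0$. Then the conclusion of Proposition 2 holds, and $\mathsf{Err}_M(T)\to0$ for every $T$.*

This covers, for example, a Gaussian target with the kernel $\mathcal N(z,I)$, for which (11) fails. The proof, in Appendix B.4, uses no drift estimate beyond Proposition 1.

**Proposition 5** (Non-uniqueness without noise). *There are a model with $\lambda_r=0$ satisfying Assumptions 1–3 and (11), and an initial condition in $\mathbb R^{d_\theta}\times\mathcal P$, for which (2) has more than one solution.*

The example is built in Appendix C.1. It shows that, without noise, some strengthening of (11) is unavoidable.

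## 4 Conclusion, Limitations, and Future Work

Under a score bound, the theory of $\gamma$-PVI reduces to a Lipschitz ODE and a variance computation, which together give the rate $1/M$. With noise, well-posedness and propagation of chaos hold under Assumptions 1–3 alone.

Our constants grow exponentially in $T$ and blow up as $\gamma\to0$. The case $\gamma=0$, which is the one used in practice, is therefore not covered. Proposition 4 gives no rate, and finding one is a natural next question.

## A Related work

LJ's proof is the only earlier one for $\gamma$-PVI that we know of. It derives Lipschitz continuity of the drift through their Propositions 11–18. Following Lim et al. (2024), it then iterates a map on curves in Wasserstein space, and it controls the particle error using Fournier and Guillin (2015). We use none of these results. Several of LJ's estimates bound an integral $\int|f|\,|r-r'|$ by a multiple of $\mathsf W_1(r,r')$, which fails for nearby point masses. Keeping the signed integral in (10) avoids that step and is also what yields the rate.

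The closest general treatment is that of Coghi et al. (2020), who develop Tanaka's (1984) view of a particle system as a McKean–Vlasov equation on a finite probability space. Their theorem assumes a Lipschitz drift, so the drift estimates would still be needed. Its proof is a contraction principle with parameters on the Wasserstein space of path measures, whereas we contract directly in $L^2$.

The tools we use are established ones. Lifting from laws to random variables is due to P.-L. Lions and is standard in Lagrangian formulations of mean-field dynamics (Cavagnari et al., 2020). The coupling and the variance computation in Appendix B.3 follow Sznitman (1991). Caprio et al. (2024) use such a coupling for another parameter–particle system. Crucinio et al. (2024) study a flow without $\theta$ whose drift also depends on a regularized kernel average.

Proving uniqueness through Girsanov's theorem, as in Appendix B.4, follows Mishura and Veretennikov (2016) and Lacker (2018). Hong et al. (2026) use it for general locally Lipschitz equations without exponential moments. Scheutzow (1987) discovered that local Lipschitz continuity does not give uniqueness in the absence of noise, and Proposition 5 realizes that phenomenon within PVI.

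## B Proofs in Section 3

### B.1 Proof of Proposition 1

We have
$$v_{\theta,r}(x)=\Psi\Big(\int\kappa(x|\theta,u)\,r(\mathrm du)\Big),\qquad \Psi(s,\zeta)=h'(s)\,\zeta .$$
The argument of $\Psi$ stays in a fixed compact convex subset of $\{s\ge0\}$. On this set $\Psi$ is bounded and Lipschitz, since it is smooth for $s>-\gamma$. Hence $v_{\theta,r}(x)$ is bounded and Lipschitz in $(\theta,x)$, uniformly in $r$.

The first inequality in (10) follows from the Lipschitz property of $\Psi$ and Cauchy–Schwarz, as $\mathbb E_\epsilon\ell^2<\infty$. The second holds because $\kappa$ is Lipschitz.

For (9), note that $|\phi_w-\phi_{w'}|\le\ell|w-w'|$. Changing one factor at a time gives
$$\big|J_w(v_{\theta,r}+\nabla U)(\phi_w)-J_{w'}(v_{\theta',r}+\nabla U)(\phi_{w'})\big|\le\big[\ell\,(C+|\nabla U(\phi_w)|)+C\ell(1+\ell)\big]\,|w-w'|.$$
Take expectations and add the Lipschitz regularization terms.

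Finally, $|G(w,r)|\le S(w)+C(1+|w|)$, which gives (8) at once under Assumption 4. In general, let $K>0$ be a Lipschitz constant of $\nabla U$. Integrating $e^{-U(x+u)}\ge e^{-U(x)-\langle\nabla U(x),u\rangle-K|u|^2/2}$ over $u$ gives
$$p(y)\ge(2\pi/K)^{d_x/2}\exp\big(|\nabla U(x)|^2/(2K)-U(x)\big).$$
Thus $|\nabla U|^2\le2KU+C$, and $S(0)<\infty$ by Cauchy–Schwarz. Then $S(w)\le S(0)+K\,\mathbb E_\epsilon[\ell^2]\,|w|$ proves (8). ∎

### B.2 Proof of Proposition 2

Fix $T$. On any probability space, let $\mathbb H=\mathbb R^{d_\theta}\times L^2$, with norm $\|(\theta,Z)\|^2=|\theta|^2+\mathbb E|Z|^2$. Define $B:\mathbb H\to\mathbb H$ by
$$B(\theta,Z)=-\big(\mathbb E\,G^\theta(\theta,Z,\mathrm{Law}\,Z),\;G^z(\theta,Z,\mathrm{Law}\,Z)\big).$$
By Jensen's inequality, (9), (10) and Assumption 4, $B$ is Lipschitz, with a constant $L>0$ that does not depend on the probability space. With $\xi_t=Z_0+\sigma W_t$ and $X_t=(\theta_t,Z_t)$, the flow reads
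$$X_t=(\theta_0,\xi_t)+\int_0^tB(X_s)\,\mathrm ds. \tag{12}$$
The right-hand side is a $\frac12$-contraction of $C([0,T];\mathbb H)$ in the norm $\sup_te^{-2Lt}\|X_t\|$. So (12) has exactly one solution.

For each fixed outcome, the particle system (4) is (12) on the space $\{1,\dots,M\}$ with the uniform measure, with input $m\mapsto\xi_m=Z_{0,m}+\sigma W_m$. It too has exactly one solution, which is adapted because the Picard iterates are.

It remains to match solutions of (12) with solutions of (2). For a continuous curve $e=(\theta_t,r_t)_{t\le T}$ in $\mathbb R^{d_\theta}\times(\mathcal P,\mathsf W_1)$ and a continuous path $\xi$, let $\Phi(e,\xi)$ be the solution of the finite-dimensional equation
$$Y_t=\xi_t-\int_0^tG^z(\theta_s,Y_s,r_s)\,\mathrm ds. \tag{13}$$
By (8) and Grönwall's inequality, any solution of (13) satisfies
$$\|Y\|_\infty\le C(1+\|\theta\|_\infty+\|\xi\|_\infty). \tag{14}$$
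Every solution of (2) is therefore continuous in $L^2$ and solves (12). Conversely, let $(\theta,Z)$ solve (12), and let $e_t=(\theta_t,\mathrm{Law}\,Z_t)$. Both $Z$ and $\Phi(e,\xi)$ solve (13) in $L^2$. By Grönwall's inequality, $\Phi(e,\xi)$ is a continuous adapted version of $Z$.

The same map $\Phi(e,\cdot)$ produces a solution on any other space carrying $(Z_0,W)$, so the law is unique as well. Since $T$ was arbitrary, the solution is global. ∎

### B.3 Proof of Proposition 3

Work in the space $\mathbb H$ over $\{1,\dots,M\}$. Let $X^M_t=(\theta^M_t,(Z^M_{t,m})_m)$ and $\bar X_t=(\theta_t,(Z_{t,m})_m)$, so that $\mathsf{Err}_M(T)=\mathbb E\sup_{t\le T}\|X^M_t-\bar X_t\|^2$.

The curve $X^M$ solves (12), while $\bar X$ solves it with an extra term $\int_0^tD_s\,\mathrm ds$. To describe $D$, drop the time index and put
$$w_m=(\theta,Z_m),\qquad \bar r=\frac1M\sum_j\delta_{Z_j},\qquad \Delta_m=G(w_m,\bar r)-G(w_m,r).$$
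Then
$$D^z_m=\Delta^z_m,\qquad D^\theta=\frac1M\sum_m\Delta^\theta_m+\frac1M\sum_m\big(G^\theta(w_m,r)-\mathbb E\,G^\theta(w_m,r)\big).$$
The last term is an average of centred i.i.d. variables. Its mean square is at most $C/M$ by (8) and (14).

By (10), with $\epsilon$ independent of everything else,
$$\mathbb E|\Delta_m|^2\le C\,\mathbb E\Big|\frac1M\sum_j\eta_j\Big|^2,\qquad \eta_j=\kappa(\phi_{w_m}|\theta,Z_j)-\int\kappa(\phi_{w_m}|\theta,u)\,r(\mathrm du).$$
The $\eta_j$ are bounded. Given $(\epsilon,Z_m)$, the term $\eta_m$ is constant and the others are independent and centred. All cross terms vanish, so $\mathbb E|\Delta_m|^2\le C/M$.

Thus $\mathbb E\|D_t\|^2\le C/M$ on $[0,T]$. Grönwall's inequality gives $\sup_{t\le T}\|X^M_t-\bar X_t\|\le e^{LT}\int_0^T\|D_t\|\,\mathrm dt$, and hence
$$\mathsf{Err}_M(T)\le Te^{2LT}\int_0^T\mathbb E\|D_t\|^2\,\mathrm dt\le \frac{C_T}{M}.\qquad ∎$$

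### B.4 Proof of Proposition 4

Without Assumption 4, Proposition 1 still shows that $G$ has linear growth, is Lipschitz in $r$, and is locally Lipschitz in $w$ with constant $C(1+|w|)$. So the finite-dimensional equations (4) and (13) have unique solutions path by path, and (14) holds. By Grönwall's inequality, $\Phi$ is jointly continuous for uniform convergence.

*Uniqueness.* We use the following form of Girsanov's theorem. Let $\sigma>0$, and let $\beta,\beta'$ be continuous in $(t,z)$, locally Lipschitz in $z$ and of linear growth, uniformly in $t\le T$. Let $Z,Z'$ have drifts $\beta,\beta'$, noise coefficient $\sigma$, and the same initial law in $\mathcal P$. Then the relative entropy of their laws on $[0,t]$ is
$$H_t=\frac1{2\sigma^2}\,\mathbb E\int_0^t|\beta-\beta'|^2(s,Z_s)\,\mathrm ds.$$
(Given the starting point, both laws have the Girsanov density with respect to Brownian motion, by Karatzas and Shreve, 1991, Corollary 3.5.16. The formula is the expected logarithm of their ratio.)

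Apply this to two solutions $(\theta,Z)$ and $(\theta',Z')$ of (2) started from $(\theta_0,r_0)$. Their second moments are bounded on $[0,T]$ by (14). Let $\rho_t=\int(1+|z|)\,|r_t-r'_t|(\mathrm dz)$. Leaving the common mass in place shows that $\mathsf W_1(r_t,r'_t)\le\rho_t$. Write $r_t,r'_t$ also for densities with respect to a common measure. Cauchy–Schwarz and the bound of squared Hellinger distance by relative entropy give
$$\rho_t^2\le\int(1+|z|)^2\big(\sqrt{r_t}+\sqrt{r'_t}\big)^2\int\big(\sqrt{r_t}-\sqrt{r'_t}\big)^2\le C\,\mathsf{KL}(r_t,r'_t)\le CH_t.$$
From (8)–(10),
$$H_t\le C\int_0^t\big(|\theta_s-\theta'_s|^2+\rho_s^2\big)\,\mathrm ds,\qquad |\dot\theta_t-\dot\theta'_t|\le C\big(|\theta_t-\theta'_t|+\rho_t\big).$$
Grönwall's inequality for $|\theta_t-\theta'_t|^2+H_t$ shows that the two solutions have the same curve $e$. Each is then $\Phi(e,\cdot)$ applied to its input.

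*Existence.* Let $\nu=\mathrm{Law}(\xi)$, $\nu_M=\frac1M\sum_m\delta_{\xi_m}$ and $A_M=1+\frac1M\sum_m\|\xi_m\|_\infty$. Apply (8) and Grönwall's inequality, first to $|\theta^M_t|+\frac1M\sum_m|Z^M_{t,m}|$ and then to each particle. This gives
$$|\theta^M_t|+|\dot\theta^M_t|\le CA_M,\qquad |Z^M_{t,m}|+\Big|\frac{\mathrm d}{\mathrm dt}(Z^M_{t,m}-\xi_{t,m})\Big|\le C(A_M+\|\xi_m\|_\infty). \tag{15}$$

Let $\omega_\delta$ denote the modulus of continuity of a path. By the strong law of large numbers, almost surely $\nu_M\to\nu$ weakly, and the $\nu_M$-averages of $\|\xi\|_\infty^2$ and of every $\omega_{1/n}(\xi)$ converge to their expectations. Fix such an outcome.

By (15), the $\theta^M_t$ and the second moments of the $r^M_t$ are bounded. So the curves $e^M=(\theta^M,r^M)$ take values in one compact subset of $\mathbb R^{d_\theta}\times(\mathcal P,\mathsf W_1)$. They are equicontinuous, because
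$$\mathsf W_1(r^M_t,r^M_s)\le CA_M|t-s|+\int\omega_{|t-s|}\,\mathrm d\nu_M .$$
By Arzelà–Ascoli, every subsequence has a further subsequence converging uniformly to some $e=(\theta,r)$.

The measure $r^M_t$ is the image of $\nu_M$ under $\Phi_t(e^M,\cdot)$. Continuity of $\Phi$ therefore gives $r_t=\mathrm{Law}(\Phi_t(e,\xi))$. The map $(\theta,r)\mapsto\int G^\theta(\theta,z,r)\,r(\mathrm dz)$ is continuous by (8)–(10), since $\mathsf W_1$-convergence implies convergence of integrals of continuous functions of linear growth. So the equation for $\theta^M$ passes to the limit too, and $(\theta,\Phi(e,\xi))$ solves (2).

*Propagation of chaos.* By uniqueness, all these limits coincide, so $e^M\to e$ almost surely. Hence $Z^M_{\cdot,1}=\Phi(e^M,\xi_1)\to\Phi(e,\xi_1)=Z_{\cdot,1}$ almost surely. By exchangeability,
$$\mathsf{Err}_M(T)\le\mathbb E\big[\|\theta^M-\theta\|_\infty^2+\|Z^M_{\cdot,1}-Z_{\cdot,1}\|_\infty^2\big].$$
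The integrand tends to zero almost surely. By (14) and (15), it is at most $C(A_M^2+\|\xi_1\|_\infty^2)$, which is uniformly integrable because $A_M$ converges in $L^2$. Thus $\mathsf{Err}_M(T)\to0$. ∎

## C On the score bound and the transport cost

### C.1 Proof of Proposition 5

*The model.* Take $d_x=d_\theta=1$, $d_z=2$, $\lambda_\theta=\lambda_r=0$ and $U(x)=x^2/2$. With $\langle\epsilon\rangle=\sqrt{1+\epsilon^2}$, let $p_k(\epsilon)\propto\langle\epsilon\rangle^{-7/2}$, which has finite second moment. Set
$$\phi_w(\epsilon)=\epsilon\,\big(2+\cos(\theta+z_1)+A\big),\qquad A=\frac{\langle\epsilon\rangle N^2}{N^2+\langle\epsilon\rangle^2},\qquad N=z_2-\sin z_2 .$$
Since $0\le A\le\min(\langle\epsilon\rangle,|N|)$, condition (11) holds and $\mathbb E_\epsilon U(\phi_w)<\infty$. The function $\epsilon A$ is nondecreasing in $\epsilon$, so $\partial_\epsilon\phi_w\ge1$ and $\phi_w$ is a diffeomorphism.

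Writing $A=\langle\epsilon\rangle f(N/\langle\epsilon\rangle)$ with $f(u)=u^2/(1+u^2)$ shows that $\partial_N^i\partial_\epsilon^j(\epsilon A)=O(\langle\epsilon\rangle^{2-i-j})$, uniformly in $N$. Hence $J_w$ and its derivatives are $O(\langle\epsilon\rangle)$, which gives Assumption 3. Also, all derivatives of $\partial_\epsilon\phi_w$ of positive order are bounded.

At $x=\phi_w(\epsilon)$ we have $k(x|w)=p_k(\epsilon)/\partial_\epsilon\phi_w$. Differentiation in $x$ acts on this expression as $(\partial_\epsilon\phi_w)^{-1}\partial_\epsilon$, and differentiation in $w$ acts as $\nabla_w-(J_w/\partial_\epsilon\phi_w)\partial_\epsilon$. Each costs at most a factor $\langle\epsilon\rangle$. So $k$ and its derivatives up to order two are $O(\langle\epsilon\rangle^{-3/2})$, which gives Assumption 2.

*The dynamics.* Let $\theta_0=0$, and let $r_0$ put mass $\mu_n\propto32^{-n}$ at $(0,2\pi4^n)$ for $n\ge n_0$. Then $r_0\in\mathcal P$. The second coordinates never move, because $\partial_{z_2}\phi_w=0$ when $z_2\in2\pi\mathbb Z$. The first coordinates $y_n$ obey
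$$\dot y_n=\Lambda_n\sin(\theta+y_n),\qquad \theta=\theta_0+\sum_n\mu_ny_n,$$
where $\Lambda_n=\mathbb E_\epsilon[\epsilon(\phi_w+v_{\theta,r}(\phi_w))]\ge\mathbb E_\epsilon[\epsilon^2A]-C$. Since $A\ge\langle\epsilon\rangle/2$ on $\{\langle\epsilon\rangle\le N\}$, we have $\mathbb E_\epsilon[\epsilon^2A]\ge c\sqrt N$ for large $N$. For $n_0$ large, it follows that $\Lambda_n\ge c\,2^n$ whatever the state. One solution is $\theta\equiv0$, $y_n\equiv0$.

*A second solution.* Fix $j\ge n_0$. Merge the atoms $n>j$ into atom $j$, and start this finite system from $\theta_0=\mu_{j+1}$. Consider it up to the first time $\theta$ leaves $(0,1)$.

Until then, the velocity of $y_n$ is positive on $[0,1]$ and negative at $\pi$. So $y_n$ stays in $[0,\pi]$ and never drops below $1$ after reaching it. In particular $\theta\ge\mu_{j+1}$, and $\theta$ can leave $(0,1)$ only through $1$.

Suppose that $\theta\ge\mu_{n+1}$ from some time on. Since $\sin s\ge s/3$ on $[0,2]$, we then have $\dot y_n\ge\frac c3\,2^n(\mu_{n+1}+y_n)$ while $y_n\le1$. So $y_n$ reaches $1$ within a further time $Cn2^{-n}$, after which $\theta\ge\mu_n$. Apply this for $n=j,j-1,\dots,n_0$. If every $y_n\ge1$ then $\theta>1$. Hence $\theta$ reaches $1$ by time $T=C\sum_nn2^{-n}$, which does not depend on $j$.

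The existence step of Appendix B.4 does not use $\sigma>0$, and it applies to these weighted finite systems. Their inputs are constant paths whose laws converge weakly and have bounded second moments, and their initial parameters tend to $0$. A subsequential limit solves (2) from $(0,r_0)$ and satisfies $\max_{t\le T}\theta_t\ge1$. ∎

### C.2 The normalization of $\mathsf W_2$

For the unnormalized cost $\sum_m|z_m-z'_m|^2$, Proposition 3 gives a bound that is uniform in $M$. This cannot be improved to convergence to zero.

Take $\lambda_\theta=\lambda_r=0$, $k(\cdot|w)=\mathcal N(z,1)$ and $U(x)=\sqrt{1+x^2}$, so that Assumptions 1–4 hold. Let $r_0=\alpha\delta_1+(1-\alpha)\delta_{-1}$. The flow carries the two atoms to points $z^\pm_t(\alpha)$, which are smooth in $(t,\alpha)$.

The interaction part of $\dot z^+_0(\alpha)$ is $-\mathbb E_\epsilon\,v_{\theta,r_0}(1+\epsilon)$. It vanishes at $\alpha=1$ by symmetry. It is positive at $\alpha=0$, where $h\circ q_{\theta,r_0}$ is symmetric about $-1$ and strictly decreasing away from it. Hence, for some $\alpha\in(0,1)$ and small $t>0$, we have $\partial_\alpha z^+_t(\alpha)\ne0$ and $z_t^+(\alpha)\ne z_t^-(\alpha)$.

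Let $\hat\alpha$ be the fraction of particles started at $1$. At time $t$ they sit at $z^+_t(\hat\alpha)$. Every coupling with $r_t^{\otimes M}$ therefore has unnormalized cost at least
$$\mathbb E\Big[M\hat\alpha\,\mathrm{dist}\big(z^+_t(\hat\alpha),\{z^+_t(\alpha),z^-_t(\alpha)\}\big)^2\Big].$$
By the central limit theorem and Fatou's lemma, its lower limit is at least $\alpha^2(1-\alpha)\,(\partial_\alpha z^+_t(\alpha))^2>0$.

## D The gradient formulas

We justify (7). In a unit ball around $w$, the $z$-gradient of the integrand in (3) is dominated by $\ell(C+|\nabla U(\phi_w)|+C\ell)$, which is integrable by (8). Differentiating under the expectation gives $b=-G^z$. The same bound, together with the linear growth of $S$, allows us to differentiate $\int\mathbb E_\epsilon U(\phi_w)\,r(\mathrm dz)$ in $\theta$.

It remains to differentiate $F(\theta)=\int q_{\theta,r}\log(q_{\theta,r}+\gamma)$. The function $u\log(u+\gamma)$ is convex on $[0,\infty)$ with derivative $h$. So, for $q=q_{\theta,r}$ and $q'=q_{\theta',r}$,
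$$\int h(q)\,(q'-q)\le F(\theta')-F(\theta)\le\int h(q')\,(q'-q).$$
Each bound has the form $\int\mathbb E_\epsilon[\psi(\phi_{(\theta',z)})-\psi(\phi_{(\theta,z)})]\,r(\mathrm dz)$, where $\nabla\psi$ is $v_{\theta,r}$ or $v_{\theta',r}$. By Assumption 3 and the regularity of $v$ shown in Appendix B.1, both equal
$$\Big\langle\theta'-\theta,\int\mathbb E_\epsilon\big[\nabla_\theta\phi_w\,v_{\theta,r}(\phi_w)\big]\,r(\mathrm dz)\Big\rangle+O(|\theta'-\theta|^2).$$
This proves (7).

LJ's appendix writes the $\theta$-gradient with $1/(u+\gamma)$ in place of $h'(u)$. Propositions 1–4 hold for that version too, since their proofs use only the smoothness of $\Psi$.
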